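\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\Sh}{\hat\Sigma_n}
\newcommand{\St}{\tilde\Sigma_n}
\newcommand{\Sspec}{\Sigma_n^{\mathrm{spec}}}
\newcommand{\Sfit}{\Sigma_n^{\mathrm{fit}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\allowdisplaybreaks

\title{When is one-bit covariance estimation lossless?}
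\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Known estimators of a $p\times p$ covariance matrix $\Sigma$ from $n$ dithered one-bit samples match the operator norm error of the unquantized sample covariance matrix up to logarithmic factors. We ask how much error quantization must add if the decoder knows the dithers, assuming that the largest variance is comparable to the average one. For $n\ge p$ we answer this, up to logarithmic factors, at every $\Sigma$ that is not essentially of rank one. Relative to the squared sampling error, the optimal mean squared distance to the sample covariance matrix is the minimum of $p^{-1}(\rank L+\sum_i(\Psi_{ii}/\|\Sigma\|_\infty)^{1/2})$ over all positive semidefinite decompositions $\Sigma=L+\Psi$. The upper bound holds for subgaussian samples and uses an exhaustive search. The lower bound is a local minimax bound for Gaussian samples and entry-wise independent dithers of bounded density, which may adapt to earlier bits.

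We also prove a dichotomy for Gaussian samples with $p\to\infty$ and $n\ge p\log^6(np)$. If $o(p)$ eigenvalues carry all but a vanishing fraction of the trace, then a tuning-free spectral estimator, using one sign per entry and one data-driven scale, recovers the sample covariance matrix up to a vanishing fraction of the sampling error. Otherwise, no quantizer that sees only the current sample and earlier bits can do so with a bounded number of bits per entry.
\end{abstract}

\section{Introduction}

A large sensor array often has to work with a comparator, instead of a precise analog-to-digital converter, behind each sensor. We study what this costs when the goal is to estimate a covariance matrix. Let $X_1,\dots,X_n\in\R^p$ be i.i.d.\ and centered, with covariance matrix $\Sigma\neq0$. The benchmark is $\Sh=\frac1n\sum_kX_kX_k^T$. For Gaussian samples and $n\ge r(\Sigma):=\tr\Sigma/\|\Sigma\|$, it satisfies \cite{KL}
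\begin{equation}\label{eq:KL}
\E\|\Sh-\Sigma\|^2\simeq\rho_n(\Sigma)^2,\qquad\text{where}\quad\rho_n(\Sigma)^2:=\frac{\|\Sigma\|\tr\Sigma}{n}.
\end{equation}

Dirksen, Maly and Rauhut \cite{DMR} showed how to estimate $\Sigma$ from two signs per entry, taken after adding uniform dithers of a well-chosen width. Dirksen and Maly \cite{DM} then let the data choose the width. Without a mask, their main result implies the following. Here and below, $n,p\ge2$ and $\ell=\log(np)$.

\begin{theorem}[{\cite[Theorem 4]{DM}}]\label{thm:DM}
For $K$-subgaussian samples, the estimator $\Sigma_n^{\mathrm{adap}}$ of \cite{DM} satisfies, with probability at least $1-2/(np)$,
\[
\|\Sigma_n^{\mathrm{adap}}-\Sigma\|\lesssim_K\ell^5\bigg(\sqrt{\frac{p\|\Sigma\|_\infty\|\Sigma\|}{n}}+\frac{p\|\Sigma\|_\infty}{n}\bigg).
\]
\end{theorem}

This agrees with \eqref{eq:KL} up to logarithms if the sensors receive comparable power, in the sense that
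\begin{equation}\label{eq:bal}
p\|\Sigma\|_\infty\le\kappa\tr\Sigma
\end{equation}
for a constant $\kappa\geq1$. This is our setting as well. It includes all matrices with constant diagonal.

Even without its logarithms, Theorem~\ref{thm:DM} would only say that quantization costs at most a constant factor. It leaves open whether quantization has to cost anything. To isolate its effect, define the \emph{excess error} of an estimator $\St$ by
\[
\cE(\St)=\frac{\E\|\St-\Sh\|^2}{\rho_n(\Sigma)^2}.
\]
If \eqref{eq:KL} holds and $\cE(\St)\to0$, then the risk of $\St$ is $1+o(1)$ times the risk of $\Sh$. We show that, for $n\ge p$ and independent dithers known to the decoder, the optimal excess error is given up to logarithmic factors by
\begin{equation}\label{eq:nu}
\nu(\Sigma)=\frac1p\min\bigg\{\rank L+\sum_{i=1}^p\sqrt{\frac{\Psi_{ii}}{\|\Sigma\|_\infty}}\ :\ \Sigma=L+\Psi,\ \ L,\Psi\succeq0\bigg\}\in\Big[\frac1p,1\Big].
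\end{equation}
Optimality is meant in a local minimax sense and is proved whenever $\nu(\Sigma)\ge2/p$. Thus each common factor costs one unit, and each sensor costs the standard deviation of what the factors leave unexplained. For a model with unit variances, $s$ factors and white noise of variance $\sigma^2$, we have $\nu\le s/p+\sigma$. If the eigenvalues satisfy $\mu_j\lesssim j^{-\gamma}\tr\Sigma$ with $\gamma>1$, then $\nu\lesssim_\gamma p^{-(\gamma-1)/(\gamma+1)}$. For Gaussian samples and $n\ge p\ell^6$ we also determine exactly when the effect of quantization vanishes as $p\to\infty$.

\subsection{Notation}

The symbols $\lesssim,\gtrsim,\simeq$ hide constants that depend only on their subscripts, unless we say otherwise, and $c,C$ denote such constants. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, while $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are entry-wise norms. We write $\off(A)$ for $A$ with its diagonal set to zero, $A^\dagger$ for the pseudoinverse and $\odot$ for the entry-wise product. Scalar functions are applied entry by entry, and $\sign(0)=1$. A centered vector $X_1$ with covariance $\Sigma$ is $K$-subgaussian if $\|\langle X_1,u\rangle\|_{\psi_2}\le K(u^T\Sigma u)^{1/2}$ for all $u$.

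The eigenvalues of $\Sigma$ are $\mu_1\ge\dots\ge\mu_p$, the vector $v$ is a unit eigenvector for $\mu_1$, and $T_s=\sum_{j>s}\mu_j$. The matrix $X=(X_{ik})\in\R^{p\times n}$ has columns $X_k$. Mutual information $\MI$ and entropy $\Ent$ are measured in nats.

\subsection{Organization}

Section~\ref{sec:main} introduces the estimators and states the results. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:main}

\subsection{Reusing the dithers}

We record the single bit $\sign(X_{ik}+\lambda\tau_{ik})$ for each entry. The $\tau_{ik}$ are independent with Cauchy density $f(t)=1/(\pi(1+t^2))$. They are known to the decoder, for instance through a shared seed. The scale only needs to have the right order:
\begin{equation}\label{eq:scale}
\kappa^{-1}\le\frac{p\lambda^2}{\tr\Sigma}\le\kappa.
\end{equation}
It can be taken from $m$ additional pilot samples $X_j'$ as
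\begin{equation}\label{eq:pilot}
\lambda^2=\frac1{mp}\sum_{j=1}^m\|X_j'\|_2^2.
\end{equation}
Indeed, $\|X_j'\|_2^2$ has $\psi_1$-norm at most $K^2\tr\Sigma$. By Bernstein's inequality, \eqref{eq:scale} therefore holds with $\kappa=2$ with probability at least $1-2e^{-c_Km}$. We describe the estimators for $\lambda=1$. In general one applies them to $X/\lambda$ and multiplies by $\lambda^2$.

Set
\[
q(x,t)=\frac{\sign(x+t)-\sign(t)}{2f(t)},\qquad Y=q(X,\tau).
\]
The decoder can compute $Y$. The difference $q(x,t)-q(x',t)$ vanishes unless $-t$ lies between $x$ and $x'$, where it equals $\sign(x-x')/f(t)$. Hence, for a Cauchy variable $\tau$ and $j\ge1$,
\begin{gather}
\E q(x,\tau)=x,\qquad\E\big[j|\tau|^{j-1}|q(x,\tau)|\big]=|x|^j,\label{eq:q1}\\
|q(x,\tau)-q(x',\tau)|\le\pi(1+x^2+x'^2),\qquad\E|q(x,\tau)-q(x',\tau)|^2\le\pi|x-x'|(1+x^2+x'^2).\label{eq:q2}
\end{gather}
So nearby inputs that meet the same dither have nearly the same quantization error, in mean square. The decoder can exploit this by predicting $X$, quantizing the prediction with the original dithers, and subtracting the error that results.

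Assign every index $(i,k)$ to $\Omega_1$ or $\Omega_2$ by an independent fair coin. A \emph{predictor} is a possibly randomized rule that computes a matrix $M^{(j)}\in[-\ell,\ell]^{p\times n}$ from $\Omega_j$ and the bits and dithers in $\Omega_j$. Let $M$ agree with $M^{(1)}$ on $\Omega_2$ and with $M^{(2)}$ on $\Omega_1$. Put $Z=q(M,\tau)-M$ and
\begin{equation}\label{eq:est}
\St=\frac1n\off\big(YY^T-ZY^T-YZ^T\big)+\frac2n\diag\Big(\sum_k|\tau_{ik}Y_{ik}|\Big)_{i\le p}.
\end{equation}
We use two predictors, which we describe for $\Omega_1$. Neither uses $K$, $\kappa$ or any information on $\Sigma$.

\paragraph{Spectral predictor.} Let $\bar Y=2\cdot1_{\Omega_1}\odot Y$, let $\varepsilon$ be a matrix of independent random signs, and set
\[
\vartheta=4\|\varepsilon\odot\bar Y\|+\sqrt n,\qquad R=n+\max_i\sum_k16|\tau_{ik}|^{15}|\bar Y_{ik}|.
\]
Obtain $\bar Y_\vartheta$ from $\bar Y$ by keeping only the singular values above $\vartheta$. Let $M^{(1)}$ be the Frobenius projection of $\bar Y_\vartheta$ onto the convex set $\mathcal K=\{A:\|A\|_\infty\le\ell,\ \max_i\sum_kA_{ik}^{16}\le R\}$. We call the resulting estimator $\Sspec$.

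\paragraph{Sign-fitting predictor.} For $0\le s\le p$, let $\mathcal N_s$ consist of the matrices $UV^T$, clipped entry-wise to $[-\ell,\ell]$, where $U\in\R^{p\times s}$ and $V\in\R^{n\times s}$ have entries in $(np)^{-3}\mathbb Z\cap[-np,np]$. Let
\[
D(A)=\#\{(i,k)\in\Omega_1:\sign(A_{ik}+\tau_{ik})\ne\sign(X_{ik}+\tau_{ik})\},\qquad\operatorname{pen}(s)=1+6s(n+p)\ell.
\]
Let $(\hat s,M^{(1)})$ minimize $D(A)+\operatorname{pen}(s)$ over all $s$ and $A\in\mathcal N_s$. We call the resulting estimator $\Sfit$.

\subsection{The cost of quantization}

To state lower bounds we fix a class of competitors. A \emph{$b$-bit scheme} starts from a random variable $\cH_0$ independent of the samples. At time $k$ it draws a map $Q_k$ from $\R^p$ to a set of at most $2^{bp}$ messages, using only $\cH_{k-1}$ and fresh randomness. It then records $\cH_k=(\cH_{k-1},Q_k,Q_k(X_k))$. An estimator is any function of $\cH_n$.

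A \emph{threshold scheme} is one with $Q_k(x)=\sign(x+\tau_k)$. We call it \emph{$\kappa$-dithered at $\Sigma$} if, given $\cH_{k-1}$, the entries of $\tau_k$ are independent with densities bounded by $\kappa\|\Sigma\|_\infty^{-1/2}$. Under \eqref{eq:bal} and \eqref{eq:scale}, our quantizer is of this type. In all lower bounds, the scheme and the estimator may be designed with knowledge of $\Sigma$.

Let $\cU_n(\Sigma)$ be the set of covariance matrices $\Sigma'$ such that $\|\Sigma'-\Sigma\|\le\rho_n(\Sigma)/2$, $\nu(\Sigma')\le3\nu(\Sigma)$, and $\tr\Sigma'$ and $\|\Sigma'\|_\infty$ are within a factor $2$ of $\tr\Sigma$ and $\|\Sigma\|_\infty$. For $n\ge p$ we have $\rho_n(\Sigma')\simeq\rho_n(\Sigma)$ on this set. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n\ge p$ and let $\Sigma$ satisfy \eqref{eq:bal}.
\begin{enumerate}
\item[(i)] If the samples are $K$-subgaussian with covariance $\Sigma$ and \eqref{eq:scale} holds, then
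\[
\cE(\Sfit)\lesssim_{K,\kappa}\ell^{6}\,\nu(\Sigma).
\]
\item[(ii)] Suppose that $\nu(\Sigma)\ge2/p$. For every scheme that is $\kappa$-dithered at $\Sigma$ and every estimator $\St$, there is a $\Sigma'\in\cU_n(\Sigma)$ such that, for samples from $N(0,\Sigma')$,
\[
\cE(\St)\gtrsim_\kappa\ell^{-6}\,\nu(\Sigma).
\]
\end{enumerate}
\end{theorem}

Part (i) applies throughout $\cU_n(\Sigma)$, with $4\kappa$ in place of $\kappa$. Hence a single estimator is nearly minimax on all these neighborhoods, whose radius is only of the order of the sampling error. The condition $\nu(\Sigma)\ge2/p$ fails only if, after at most one factor is removed, the residual standard deviations of all $p$ sensors sum to less than $2\|\Sigma\|_\infty^{1/2}$.

\subsection{Lossless estimation}

The spectral estimator needs only singular value decompositions and convex projections. Its guarantee involves
\[
\delta(\Sigma)^2=\min_{0\le s\le p}\Big\{\frac sp+\frac{T_s}{\tr\Sigma}\Big\},\qquad\delta_n(\Sigma)^2=\min_{0\le s\le p}\Big\{\frac sp+\frac{s\ell^2}n+\frac{T_s}{\tr\Sigma}\Big\},
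\]
and it also covers $n\ll p$.

\begin{theorem}\label{thm:spec}
Let the samples be $K$-subgaussian, assume \eqref{eq:bal} and \eqref{eq:scale}, and let $n\ge\min\{p,\ell^{10}\}$. Then
\[
\cE(\Sspec)\lesssim_{K,\kappa}\delta_n(\Sigma)+\ell^6\,\frac{r(\Sigma)}n.
\]
In particular, $\cE(\Sspec)\lesssim_{K,\kappa}\delta(\Sigma)$ if $n\ge p\ell^6$.
\end{theorem}

The last bound has no logarithmic factor, which leads to an exact characterization.

\begin{theorem}\label{thm:dich}
Consider Gaussian models with $p\to\infty$ and $n\ge p\ell^6$ that satisfy \eqref{eq:bal} with a fixed $\kappa$. Call a sequence of estimators \emph{lossless} if $\|\St-\Sh\|/\rho_n(\Sigma)\to0$ in probability. The following are equivalent.
\begin{enumerate}
\item[(a)] $\delta(\Sigma)\to0$, that is, $T_s=o(\tr\Sigma)$ for some $s=o(p)$.
\item[(b)] $\nu(\Sigma)\to0$.
\item[(c)] $\Sspec$, with $\lambda$ given by \eqref{eq:pilot} and $m\to\infty$ at any rate, is lossless.
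\item[(d)] For some fixed $b$, there are $b$-bit schemes with lossless estimators.
\end{enumerate}
\end{theorem}

In this setting, whenever some vector quantizer with $32$ bits per entry, feedback of its bits and knowledge of $\Sigma$ is lossless, one dithered comparator per sensor is lossless too. Moreover, by Theorem~\ref{thm:spec}, changing $\lambda$ by any fixed factor then has no first-order effect on the error.

Finally, in factor models with many sensors the rate of Theorem~\ref{thm:spec} is sharp, however the thresholds are chosen.

\begin{theorem}\label{thm:factor}
Let $n\ge p$ and let $\Sigma=AA^T+\sigma^2\id$ have unit diagonal, where $1\le s=\rank A\le\sigma p/2$. For every threshold scheme and every estimator $\St$ there is a $\Sigma'=A'A'^T+\sigma^2\id\in\cU_n(\Sigma)$ with $\rank A'\le s$ such that $\cE(\St)\gtrsim\sigma$ for samples from $N(0,\Sigma')$.
\end{theorem}

If also $s\le\sigma^2p$ and $n\ge p\ell^6$, then Theorem~\ref{thm:spec} with $\lambda=1$ gives $\cE(\Sspec)\lesssim\sigma$ for all these $\Sigma'$.

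\begin{remark}
We note three limitations. First, $\Sfit$ requires an exhaustive search, and we do not know whether the rate $\nu(\Sigma)$ can always be reached in polynomial time. Second, we treat neither masks nor variances that violate \eqref{eq:bal}. Third, the lower bounds do not cover quantizers that depend on earlier \emph{unquantized} samples, such as noise-shaping schemes or the running scale of \cite{DM}. Some restriction of this kind is necessary, since thresholds that depend on past data and are known to the decoder could encode those data.
\end{remark}

Here is an outline of the proofs. By \eqref{eq:q2}, the correction in \eqref{eq:est} lowers the noise variance of an entry to about $|X_{ik}-M_{ik}|$. Lemma~\ref{lem:plug} converts this into an operator norm bound, after which it suffices to predict $X$ in the entry-wise $\ell_1$-norm. For Theorem~\ref{thm:main}(ii), we construct a Gaussian component of the samples whose standard deviations $\omega_i$ sum to at least a constant times $p\nu(\Sigma)$ (Lemma~\ref{lem:weights}). We show that the bits barely detect a small multiple of this component. For typical $i$, the other sensors therefore leave entry $i$ uncertain at scale $\omega_i$ (Lemma~\ref{lem:spread}). By log-concavity, sensor $i$ then carries information of order at most $1/\omega_i$, up to logarithms, about its loading on the leading factor.

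\section{Related work}\label{sec:related}

\subsection{Quantized covariance estimation}

The estimator of \cite{DMR} was extended to sparse and heavy-tailed models in \cite{CWNW} and used for subspace estimation in \cite{DLM}. Chen and Ng \cite{CN} obtained effective rank bounds through entry-wise dithering scales, and \cite{DM} did so with predictable scales. Those two results do not need \eqref{eq:bal}. All these estimators discard the dither values, and their guarantees do not imply $\cE\to0$. Known thresholds are used in the likelihood-based approach of \cite{XHRQS} for Gaussian data. A vanishing one-bit loss has recently been reported for two other problems, namely recursive system identification over a one-bit link \cite{LKSZ} and radar detection in clutter \cite{XRKHS}.

\subsection{Side information and low-rank prediction}

Quantizing a guess with the encoder's own randomness is an idea of Mayekar, Suresh and Tyagi \cite{MST}. They use the uniform analogue of \eqref{eq:q2} for mean estimation with given side information. Here the side information has to be built from the bits themselves, which we do by cross-fitting \cite{CCD}.

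Recovery of low-rank matrices from signs goes back to \cite{DPBW}, and \cite{CMY} gives lower bounds for recovering approximately structured signals. Our first predictor uses singular value thresholding \cite{Cha}, with a sign-flip threshold in the spirit of \cite{HSD}. The analysis of the second follows the minimum complexity method of \cite{BC}. The weights in Lemma~\ref{lem:weights} are a ridge variant of $\ell_1$ Lewis weights \cite{CP}. The information of order $1/\sigma$ behind Theorem~\ref{thm:factor} is familiar from binary regression with observed covariates, see e.g.\ \cite{HM}.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

\begin{lemma}\label{lem:basic}
Assume \eqref{eq:bal}, and let $d$ be the number of eigenvalues of $\Sigma$ above $\tr\Sigma/p$.
\begin{enumerate}
\item[(i)] $\max\{r(\Sigma),d\}\le p\,\delta(\Sigma)^2$ and $\delta(\Sigma)^2/\kappa\le\nu(\Sigma)\le2\delta(\Sigma)$.
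\item[(ii)] Let $\Sigma=L+\Psi$ with $L,\Psi\succeq0$, and $B=L\Sigma^\dagger$. Then $B\Sigma B^T\preceq L$ and $(\id-B)\Sigma(\id-B)^T\preceq\Psi$. If $0\preceq\Gamma\preceq\Sigma$, then $\Gamma=L'+\Psi'$ with $L'\succeq0$, $\rank L'\le\rank L$ and $0\preceq\Psi'\preceq\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\mu_1\ge\tr\Sigma/p$, both $r(\Sigma)$ and $d$ are at most $s+pT_s/\tr\Sigma$ for every $s$. If $\rank L=s$ in \eqref{eq:nu}, then $T_s\le\tr\Psi\le\|\Sigma\|_\infty^{1/2}\sum_i\Psi_{ii}^{1/2}$, which gives $\delta^2\le\kappa\nu$. Spectral truncation and the Cauchy--Schwarz inequality give $\nu\le s/p+(T_s/\tr\Sigma)^{1/2}$. Hence $\nu\le\delta^2+\delta\le2\delta$.

(ii) The two matrices equal $L\Sigma^\dagger L$ and $\Psi\Sigma^\dagger\Psi$, and $A\Sigma^\dagger A\preceq A$ whenever $0\preceq A\preceq\Sigma$. For $W\sim N(0,\Gamma)$, take $L'=\Cov(\E[W|BW])$ and $\Psi'=\Cov(W|BW)\preceq\Cov(W-BW)\preceq\Psi$.
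\end{proof}

For $a\in\R_+^n$ with non-increasing rearrangement $a^*$, let $\Phi(a)=\sum_ka_k^*\log(en/k)$. Then $\Phi(a)\lesssim\sqrt n\|a\|_2$ and $\Phi(a)\lesssim\ell\|a\|_1$.

\begin{lemma}\label{lem:weighted}
Let $\xi_1,\dots,\xi_n$ be independent random vectors with $\E e^{\langle\xi_k,u\rangle}\le e^{u^T\Gamma u/2}$ for all $u$, and let $t\ge1$. With probability at least $1-e^{-t}$, simultaneously for all $a\in\R_+^n$,
\[
\Big\|\sum_ka_k\xi_k\xi_k^T\Big\|\lesssim\|\Gamma\|\Phi(a)+\|a\|_\infty(\tr\Gamma+t\|\Gamma\|).
\]
\end{lemma}

\begin{proof}
For a unit vector $z$, the sum $\sum_kz_k\xi_k$ satisfies the same exponential bound. By \cite{HKZ}, its squared norm is at most $2\tr\Gamma+3x\|\Gamma\|$ with probability at least $1-e^{-x}$. Take a union bound over all non-empty $J\subset\{1,\dots,n\}$ and over $\frac12$-nets of the unit spheres of $\R^J$. With the stated probability, we get for all $J$
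\[
\Big\|\sum_{k\in J}\xi_k\xi_k^T\Big\|\lesssim\tr\Gamma+\|\Gamma\|\big(t+|J|\log(en/|J|)\big).
\]
Apply this to $J=\{k:a_k>x\}$, use $j\log(en/j)\le\sum_{k\le j}\log(en/k)$, and integrate over $0<x<\|a\|_\infty$.
\end{proof}

We will use Talagrand's inequality \cite[Theorem 5.2.16]{Ver}: a convex $1$-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$.

\begin{lemma}\label{lem:linear}
Let $N\in\R^{p\times n}$ have independent centered entries with $|N_{ik}|\le b_{ik}$ and $\sum_i\E N_{ik}^2\le w_k$. Write $b_i^2=(b_{ik}^2)_{k\le n}$. For every fixed matrix $A$ with $n$ columns,
\[
\E\|NA^T\|^2\lesssim\|A\diag(w)A^T\|+\rank(A)\max_i\|A\diag(b_i^2)A^T\|.
\]
\end{lemma}

\begin{proof}
For a unit vector $u$ and $z=A^Tu$ we have $\E\|Nz\|_2^2\le\sum_kw_kz_k^2$. Moreover, $\|Nz\|_2$ is a convex function of the variables $N_{ik}/b_{ik}$, with squared Lipschitz constant at most $\max_i\sum_kb_{ik}^2z_k^2$. Apply Talagrand's inequality and a union bound over a $\frac12$-net, of size at most $5^{\rank A}$, of the unit sphere of the range of $A$. Then integrate the tail.
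\end{proof}

\subsection{Reduction to prediction}\label{sec:plug}

In Sections~\ref{sec:plug} and \ref{sec:upper}, constants may depend on $K$ and $\kappa$, and we rescale so that $\lambda=1$. Then $\|\Sigma\|_\infty\lesssim1$, $\tr\Sigma\simeq p$ and $n^2\rho_n(\Sigma)^2\simeq np\|\Sigma\|$. If $np$ is bounded, then $\cE\lesssim1$ by \eqref{eq:q2} and the upper bounds are trivial. We may thus assume that $np$ is large. Under the hypotheses of either theorem we then have $n\ge\ell^{10}$.

Call an event \emph{negligible} if its probability is $\lesssim(np)^{-100}$. Predictors are bounded by $\ell$, so all error terms below have $L^2$-norm $\lesssim(np)^{10}$. By the Cauchy--Schwarz inequality, negligible events can be ignored when we bound their expectations. Outside a negligible event,
\begin{equation}\label{eq:good}
\|X\|_\infty\le C\sqrt\ell\le\ell\qquad\text{and}\qquad\max_i\sum_kX_{ik}^{16}\lesssim n.
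\end{equation}
The second bound follows from Bernstein's inequality, after truncating the summands according to the first.

For a given predictor, set
\[
b_{ik}=1+X_{ik}^2+(M^{(1)}_{ik})^2,\qquad w_k=\sum_i|X_{ik}-M^{(1)}_{ik}|\,b_{ik}.
\]

\begin{lemma}\label{lem:plug}
Suppose that $\max_i\sum_k(M^{(1)}_{ik})^{16}\lesssim\beta^4n$ outside a negligible event, for some $\beta\ge1$. Then the estimator \eqref{eq:est} satisfies
\[
\cE(\St)\lesssim\frac{\E\Phi(w)}{np}+\beta\,\delta(\Sigma)^2+\ell^6\,\frac{r(\Sigma)}n.
\]
\end{lemma}

\begin{proof}
Let $\Xi=Y-X$ and $\bar N=\Xi-Z$. Expanding gives
\begin{equation}\label{eq:split}
YY^T-ZY^T-YZ^T-XX^T=(\bar NX^T+X\bar N^T)+(\bar N\Xi^T+\Xi\bar N^T)-\Xi\Xi^T.
\end{equation}
By \eqref{eq:q1}, each diagonal entry of $n(\St-\Sh)$ is a sum of $n$ independent centered variables of bounded variance. The diagonal therefore contributes $\lesssim np$ to $n^2\E\|\St-\Sh\|^2$. Since $\|\off(A)\|\le2\|A\|$ and the two halves play symmetric roles, it remains to bound $NX^T$, $\off(N\Xi^T)$ and $\off(\Xi\Xi^T)$, where $N=1_{\Omega_2}\odot\bar N$.

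Let $\mathcal F$ be generated by $X$, the partition, the dithers in $\Omega_1$ and the auxiliary randomness of $M^{(1)}$. By \eqref{eq:q1} and \eqref{eq:q2}, the entries of $N$ are independent and centered given $\mathcal F$, with $|N_{ik}|\lesssim b_{ik}$ and $\sum_i\E[N_{ik}^2|\mathcal F]\lesssim w_k$. Outside a negligible event we have, for all $i$,
\begin{equation}\label{eq:env}
\|b_i^2\|_4\lesssim\beta n^{1/4},\qquad\Phi(b_i^2)\lesssim\beta n,\qquad\|b_i^2\|_\infty\lesssim\ell^4,\qquad\|w\|_\infty\lesssim\ell^3p.
\end{equation}

\emph{The linear term.} Let $P$ project onto the $d$ leading eigenvectors of $\Sigma$, with $d$ as in Lemma~\ref{lem:basic}, and let $P^\perp=\id-P$. Note that $\|P^\perp\Sigma P^\perp\|\lesssim1$. By Lemma~\ref{lem:weighted} with $t=100\ell$, outside a negligible event we have for all $a\in\R^n_+$
\[
\|X\diag(a)X^T\|\lesssim\|\Sigma\|\Phi(a)+\ell p\|a\|_\infty,\qquad\|P^\perp X\diag(a)X^TP^\perp\|\lesssim\Phi(a)+\ell p\|a\|_\infty.
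\]
Apply Lemma~\ref{lem:linear}, given $\mathcal F$, to $A=PX$ and to $A=P^\perp X$. With \eqref{eq:env} this yields
\begin{equation}\label{eq:lin}
\E\|NX^T\|^2\lesssim\|\Sigma\|\,\E\Phi(w)+\beta n(d\|\Sigma\|+p)+\ell^5p^2.
\end{equation}

\emph{The quadratic terms.} Condition on an $X$ satisfying \eqref{eq:good} and fix a unit vector $u$. By Hoeffding's lemma, $\langle\Xi_k,u\rangle=\gamma_k^{1/2}\xi_k$, where $\gamma_k=C\sum_ju_j^2(1+X_{jk}^2)^2$ and the $\xi_k$ satisfy the hypothesis of Lemma~\ref{lem:weighted} with $\Gamma=1$. By \eqref{eq:good}, $\|\gamma\|_4\lesssim n^{1/4}$ and $\|\gamma\|_\infty\lesssim\ell^2$. Apply that lemma to the weights $a\odot\gamma$ with $t=C(p+\ell)$, and take a union bound over a $\frac12$-net of vectors $u$. Outside a negligible event,
\begin{equation}\label{eq:Xi}
\|\Xi\diag(a)\Xi^T\|\lesssim n^{3/4}\|a\|_4+\ell^2(p+\ell)\|a\|_\infty\qquad\text{for all }a\in\R^n_+.
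\end{equation}

Let $P_J$ be the coordinate projection onto a uniformly random set $J\subset\{1,\dots,p\}$. Then $\off(A)=4\E_JP_JAP_{J^c}$ for every $A$. Fix $J$ and condition on $\mathcal F$ and on the dithers in the rows $J^c$. Then $P_{J^c}\Xi$ is fixed, while $P_JN$ still has independent centered entries. Apply Lemma~\ref{lem:linear}, bounding the variances by $Cb_{ik}^2$, and then \eqref{eq:env} and \eqref{eq:Xi}. We obtain
\begin{equation}\label{eq:quad}
\E\|\off(N\Xi^T)\|^2\lesssim p\,\E\max_i\|\Xi\diag(b_i^2)\Xi^T\|\lesssim\beta np+\ell^6p^2.
\end{equation}
The same argument, conditioning only on $X$ and the dithers in the rows $J^c$, bounds $\off(\Xi\Xi^T)$.

Finally, insert \eqref{eq:lin} and \eqref{eq:quad} into \eqref{eq:split} and divide by $np\|\Sigma\|$. The claim follows from $p/\|\Sigma\|\simeq r(\Sigma)$ and Lemma~\ref{lem:basic}(i).
\end{proof}

\subsection{Proofs of the upper bounds}\label{sec:upper}

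\begin{proof}[Proof of Theorem~\ref{thm:spec}]
Condition on an $X$ satisfying \eqref{eq:good}. The entries of $\bar Y$ are independent, have means $X_{ik}$ and are bounded by $C(1+X_{ik}^2)\lesssim\ell$. The summands in the definition of $R$ lie in $[0,C\ell^{17/2}]$ and have means $X_{ik}^{16}$. By Bernstein's inequality, each row sum is within $n$ of its mean, except with probability $2\exp(-cn/\ell^{17/2})$. So, outside a negligible event, $X\in\mathcal K$ and $R\lesssim n$. In particular, Lemma~\ref{lem:plug} applies with $\beta=1$.

Symmetrization gives $\E[\|\bar Y-X\|\,|X]\le2\E[\|\varepsilon\odot\bar Y\|\,|X]$. By Talagrand's inequality, both norms are within $C\ell^{3/2}$ of their conditional means outside a negligible event. Furthermore, the proof of \eqref{eq:Xi} applies to $\varepsilon\odot\bar Y$. Thus, outside a negligible event,
\[
2\|\bar Y-X\|\le\vartheta\qquad\text{and}\qquad\vartheta^2\lesssim n+\ell^2p.
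\]

Let $X'$ be obtained by projecting the columns of $X$ onto the $s$ leading eigenvectors of $\Sigma$. We have $\|\bar Y_\vartheta-X\|\le\frac32\vartheta$. The rank of $\bar Y_\vartheta$ is at most the number of singular values of $X$ above $\vartheta/2$, hence at most $s+4\|X-X'\|_F^2/\vartheta^2$. Split $\bar Y_\vartheta-X$ along the sum of the ranges of $\bar Y_\vartheta$ and $X'$ and its orthogonal complement. Since $X\in\mathcal K$, this gives
\[
\|M^{(1)}-X\|_F^2\le\|\bar Y_\vartheta-X\|_F^2\lesssim s\vartheta^2+\|X-X'\|_F^2.
\]
As $\E\|X-X'\|_F^2=nT_s$, optimizing over $s$ gives $\E\|M^{(1)}-X\|_F^2\lesssim np\,\delta_n(\Sigma)^2$. By H\"older's inequality, outside a negligible event,
\[
\Phi(w)\le\|M^{(1)}-X\|_F\Big(\sum_{i,k}b_{ik}^4\Big)^{1/4}\Big(p\sum_k\log^4(en/k)\Big)^{1/4}\lesssim\sqrt{np}\,\|M^{(1)}-X\|_F.
\]
Lemma~\ref{lem:plug} and $\delta^2\le\delta\le\delta_n$ give the first claim. If $n\ge p\ell^6$, then $\delta_n^2\le2\delta^2$ and $\ell^6r(\Sigma)/n\le\delta^2$, which gives the second.
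\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $F$ be the Cauchy distribution function and condition on $X$. For fixed $A$, the count $D(A)$ is a sum of independent Bernoulli variables, with mean $\bar D(A)=\frac12\|F(A)-F(X)\|_1$. Hence $\E[e^{-D(A)}|X]\le e^{-\bar D(A)/2}$. Since $\log|\mathcal N_s|\le5s(n+p)\ell$,
\[
\E\Big[\sum_s\sum_{A\in\mathcal N_s}e^{\bar D(A)/2-D(A)-\operatorname{pen}(s)}\,\Big|\,X\Big]\le1.
\]
Keep only the term $(\hat s,M^{(1)})$, and use Jensen's inequality and minimality. For every $s$ and $A\in\mathcal N_s$ we get
\begin{equation}\label{eq:oracle}
\tfrac12\E[\bar D(M^{(1)})|X]\le\E[D(M^{(1)})+\operatorname{pen}(\hat s)|X]\le\bar D(A)+\operatorname{pen}(s).
\end{equation}

Let $(L,\Psi)$ attain \eqref{eq:nu}, and put $s=\rank L$ and $X'=L\Sigma^\dagger X$. By Lemma~\ref{lem:basic}(ii), $\E\|X-X'\|_1\le n\sum_i\Psi_{ii}^{1/2}$, and the entries of $X'$ have bounded subgaussian norm. So $\|X'\|_F\le np$ outside a negligible event. In that case, write $X'=UV^T$ where $U$ has $s$ orthonormal columns, round both factors to the grid, and clip. Under \eqref{eq:good}, this produces $A\in\mathcal N_s$ with $\|A-X\|_1\le\|X'-X\|_1+2$. Since $n\ge p$, \eqref{eq:oracle} yields
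\[
\E\bar D(M^{(1)})\lesssim n\sum_i\Psi_{ii}^{1/2}+sn\ell+1\lesssim\ell\,np\,\nu(\Sigma).
\]
We have $f\gtrsim\ell^{-2}$ on $[-\ell,\ell]$. Hence \eqref{eq:good} implies $\Phi(w)\lesssim\ell^3\|M^{(1)}-X\|_1\lesssim\ell^5\bar D(M^{(1)})$. Now apply Lemma~\ref{lem:plug} with $\beta=\ell^4$, and use $r(\Sigma)/n\le\delta(\Sigma)^2\lesssim\nu(\Sigma)$.
\end{proof}

\subsection{Two reductions for the lower bounds}

If $\E e^{\langle\xi,u\rangle}\le e^{\|u\|_2^2/2}$ for all $u$, then every random variable $U$ satisfies
\begin{equation}\label{eq:T}
\E\|\E[\xi|U]\|_2^2\le2\,\MI(\xi;U).
\end{equation}
To see this, apply the variational formula for relative entropy to the law of $\xi$ given $U$, with the test function $\langle\,\cdot\,,\E[\xi|U]\rangle$.

The first reduction uses the uncertainty that remains about the samples.

\begin{lemma}\label{lem:post}
Write the samples from $N(0,\Sigma)$ as $X_k=\sqrt{\mu_1}\,g_kv+W_k$, with independent $g_k\sim N(0,1)$ and $W_k\sim N(0,\Sigma-\mu_1vv^T)$. For every $b$-bit scheme and every estimator,
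\begin{equation}\label{eq:post}
\E\|\St-\Sh\|^2\ge\E\tr\Cov(\Sh v\,|\,\cH_n,g_1,\dots,g_n)=\frac{\mu_1}{n^2}\sum_k\E\big[g_k^2\tr\Cov(X_k|\cH_k,g_k)\big].
\end{equation}
If $j\geq1$ of the eigenvalues $\mu_2,\dots,\mu_p$ are at least $\mu$, then the right-hand side is at least $\mu_1j\mu\,4^{-bp/j}/n$.
\end{lemma}

\begin{proof}
We have $\Sh v=\frac{\sqrt{\mu_1}}n\sum_kg_kX_k$. The likelihood of $\cH_n$ is a product whose $k$-th factor depends on the samples only through $X_k$. So, given $\cH_n$ and all $g_k$, the samples are independent, and $X_k$ has its conditional law given $(\cH_k,g_k)$. This proves \eqref{eq:post}.

Given $(\cH_{k-1},Q_k,g_k)$, the $k$-th message is a function of the Gaussian vector $W_k$ with at most $2^{bp}$ values. The Gaussian rate-distortion bound \cite[Section 10.3]{CT}, applied to $j$ independent coordinates of variance at least $\mu$, shows that the mean squared error of any reconstruction of $W_k$ is at least $j\mu4^{-bp/j}$.
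\end{proof}

The second reduction perturbs the leading factor. Assume \eqref{eq:bal}, $\|\Sigma\|_\infty=1$ and $n\ge p$. Let $a=\alpha v$ with $\alpha>0$ and $\mu_1/2\le\alpha^2\le\mu_1$, and let $\Gamma=\Sigma-aa^T$. For $J\subset\{1,\dots,p\}$ and $h>0$, let $\theta$ have independent uniform entries $\pm h$ on $J$ and vanish elsewhere. Given $\theta$, the samples are
\[
X_k=(a+\theta)g_k+W_k,\qquad g_k\sim N(0,1)\text{ and }W_k\sim N(0,\Gamma)\text{ independent},
\]
with covariance $\Sigma_\theta=(a+\theta)(a+\theta)^T+\Gamma$.

If $nh^2\le c_\kappa$, then $\Sigma_\theta\in\cU_n(\Sigma)$. Indeed, each diagonal entry changes by at most $2h+h^2$, and $\|\Sigma_\theta-\Sigma\|\le2h\sqrt{\mu_1p}+h^2p$. Moreover, Lemma~\ref{lem:basic}(ii) gives $\nu(\Sigma_\theta)\le\sqrt2\,\nu(\Sigma)+1/p\le3\nu(\Sigma)$.

\begin{lemma}\label{lem:pert}
There is an absolute constant $c_*>0$ with the following property. Suppose that $\Gamma=L+\Psi$ with $L,\Psi\succeq0$, and that
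\[
\rank L+1\le\frac{|J|}2,\qquad\max\Big\{\frac1n,h^2\Big\}\le c_*,\qquad\sum_{i\in J}\Psi_{ii}\le c_*nh^2|J|,\qquad\MI(\theta;\cH_n)\le\frac{|J|}8.
\]
Then every estimator satisfies $\E\|\St-\Sh\|^2\gtrsim\mu_1h^2|J|$, where the expectation includes $\theta$.
\end{lemma}

\begin{proof}
Let $P$ project onto the vectors that are supported on $J$ and orthogonal to $v$ and to the range of $L$. Then $\rank P\ge|J|/2$. By \eqref{eq:T}, every function $\hat\theta$ of $\cH_n$ satisfies
\[
\E\|\hat\theta-P\theta\|_2^2\ge h^2\big(\rank P-2\,\MI(\theta;\cH_n)\big)\ge h^2|J|/4.
\]
Choose $\hat\theta=P\St v/\alpha$. Since $\Gamma v$ is a multiple of $v$, we have $P\Sigma_\theta v=(\alpha+\langle\theta,v\rangle)P\theta$. Therefore
\[
\alpha(\hat\theta-P\theta)=P(\St-\Sh)v+P(\Sh-\Sigma_\theta)v+\langle\theta,v\rangle P\theta.
\]
By the Gaussian fourth moment formula, the second term has mean square at most
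\[
\frac3n\E\big[\tr(P\Sigma_\theta P)\,v^T\Sigma_\theta v\big]\le\frac3n\Big(h^2|J|+\sum_{i\in J}\Psi_{ii}\Big)(\mu_1+h^2).
\]
The third has mean square at most $h^4|J|$. As $\mu_1\ge1$, both are $\lesssim c_*\mu_1h^2|J|$. For small $c_*$, the claim follows from the triangle inequality in $L^2$.
\end{proof}

To bound the information, we use $\Delta(P,P')=\int(dP-dP')^2/(dP+dP')$. This divergence obeys the data processing inequality and is at most $2\int(\sqrt{dP}-\sqrt{dP'})^2$. Suppose that a binary input with prior $(t,1-t)$ produces the output laws $P$ and $P'$. Bounding relative entropy by the $\chi^2$-divergence shows that the mutual information is at most
\[
t(1-t)\int\frac{(dP-dP')^2}{t\,dP+(1-t)\,dP'}\le\Delta(P,P').
\]
For a threshold scheme, consider the law of $(\tau_k,\sign(X_k+\tau_k))$ given $(\theta,\cH_{k-1},g_k)$. Let $\Delta_{ik}$ be the divergence between this law and the one obtained by flipping $\theta_i$. Independence of the $\theta_i$ and the chain rule give
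\begin{equation}\label{eq:chain}
\MI(\theta;\cH_n)\le\sum_{i\in J}\MI\big(\theta_i;\cH_n,g_1,\dots,g_n\,\big|\,(\theta_j)_{j\ne i}\big)\le\sum_{k=1}^n\sum_{i\in J}\E\Delta_{ik}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

We first construct a Gaussian component that certifies the size of \eqref{eq:nu}.

\begin{lemma}\label{lem:weights}
For every $\Gamma\succeq0$ there are $\omega\in[0,1]^p$ and $\Theta\succeq0$ such that
\[
\Theta\preceq\Gamma,\qquad\Theta\preceq\diag(\omega),\qquad\Theta_{ii}=\omega_i^2\ \text{ for all }i.
\]
With $S=\sum_i\omega_i$, there is also a decomposition $\Gamma=L+\Psi$ with $L,\Psi\succeq0$, $\rank L\le2S$ and $\Psi_{ii}\le2\omega_i^2$.
\end{lemma}

\begin{proof}
Set $\omega_i=0$ where $\Gamma_{ii}=0$ and discard these coordinates. For positive $\omega$, write $\Lambda=\diag(\omega)$ and $H=\Lambda^{-1/2}\Gamma\Lambda^{-1/2}$. Consider the function $\sum_i\omega_i+\log\det(\id+H)$. Since $\det(\id+H)\ge1+\sum_i\Gamma_{ii}/\omega_i$, it has a minimizer in the open orthant. There,
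\[
1+\big((\Lambda+\Gamma)^{-1}\big)_{ii}-1/\omega_i=0\qquad\text{for all }i.
\]
Put $\Theta=\Lambda-\Lambda(\Lambda+\Gamma)^{-1}\Lambda=\Lambda^{1/2}H(\id+H)^{-1}\Lambda^{1/2}$. The first expression gives $\Theta_{ii}=\omega_i^2$. The second gives $0\preceq\Theta\preceq\Lambda$ and $\Theta\preceq\Gamma$. In particular $\omega_i\le1$, and $\tr(H(\id+H)^{-1})=\sum_i\Theta_{ii}/\omega_i=S$.

Consequently $H$ has at most $2S$ eigenvalues above $1$. Its spectral part $H_0$ belonging to the other eigenvalues satisfies $H_0\preceq2H(\id+H)^{-1}$. Take $\Psi=\Lambda^{1/2}H_0\Lambda^{1/2}\preceq2\Theta$ and $L=\Gamma-\Psi$.
\end{proof}

The next lemma is the key step. It says that the bits rarely locate entry $i$ much more precisely than $\omega_i$.

\begin{lemma}\label{lem:spread}
Let $W$ be Gaussian with covariance $\Gamma$ and arbitrary mean, and let $\omega,S$ be as in Lemma~\ref{lem:weights}. Let $\tau$ be independent of $W$, with entries of density at most $\kappa$, and set $y=\sign(W+\tau)$. For any $\sigma$-algebras $\mathcal G_i\subset\sigma(\tau,y)$, the conditional variances $\varsigma_i^2=\Var(W_i|\mathcal G_i)$ satisfy
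\[
\sum_i\omega_i\,\bP[\varsigma_i\le t\omega_i/2]\lesssim\kappa tS\qquad\text{for all }0<t\le1.
\]
\end{lemma}

\begin{proof}
Write $W=W^0+t\zeta$, where $\zeta\sim N(0,\Theta)$ and $W^0$ is an independent Gaussian vector with covariance $\Gamma-t^2\Theta$. Let $\mathcal G=\sigma(W^0,\tau,y)$. If $\omega_j=0$, then $y_j$ is determined by $(W^0,\tau)$, so we restrict all sums to positive weights.

Given $(W^0,\tau)$, we have $y_j=1$ with probability $G((W^0_j+\tau_j)/(t\omega_j))$, where $G$ is the standard normal distribution function. The binary entropy of $G(x)$ is integrable over $x\in\R$, so $\Ent(y_j|W^0,\tau)\lesssim\kappa t\omega_j$. The vector $(\zeta_i/\sqrt{\omega_i})_i$ has covariance at most $\id$. Applying \eqref{eq:T} given $(W^0,\tau)$, we find
\begin{equation}\label{eq:invisible}
\sum_i\frac{\E(\E[\zeta_i|\mathcal G])^2}{\omega_i}\le2\Ent(y|W^0,\tau)\lesssim\kappa tS.
\end{equation}

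Given $\mathcal G$, the vector $\zeta$ is a Gaussian conditioned on a convex set. By the Brascamp--Lieb inequality \cite{BL}, such conditioning does not increase the variance of a linear functional. Thus $e_i:=\omega_i^2-\Var(\zeta_i|\mathcal G)$ is non-negative, and $\E e_i=\E(\E[\zeta_i|\mathcal G])^2$. By the law of total variance, $t^2\E[\Var(\zeta_i|\mathcal G)|\mathcal G_i]\le\varsigma_i^2$. Hence $\E[e_i|\mathcal G_i]\ge\frac34\omega_i^2$ on the event $\{\varsigma_i\le t\omega_i/2\}$. It follows that $\E e_i\ge\frac34\omega_i^2\,\bP[\varsigma_i\le t\omega_i/2]$, and \eqref{eq:invisible} gives the claim.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $F$ be the distribution function of a log-concave density with standard deviation $\varsigma$, and let $\psi(x)=\int_0^1\min\{1,x/z\}\,dz$. For every $\eta>0$,
\[
\int_\R\Delta\big(\mathrm{Ber}(F(t)),\mathrm{Ber}(F(t+\eta))\big)\,dt\le2\eta\,\psi(\eta/\varsigma).
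\]
\end{lemma}

\begin{proof}
The density is at most $1/\varsigma$ by \cite[Lemma 5.5]{LV}, so $F(t+\eta)-F(t)\le\eta/\varsigma$. For $t\le x\le t+\eta$ we have $F(t+\eta)\ge F(x)$ and $1-F(t)\ge1-F(x)$. The integrand is therefore at most
\[
\int_t^{t+\eta}\Big(\min\Big\{1,\frac{\eta/\varsigma}{F(x)}\Big\}+\min\Big\{1,\frac{\eta/\varsigma}{1-F(x)}\Big\}\Big)\,dF(x).
\]
Integrate over $t$ by Fubini's theorem and substitute $z=F(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Constants may depend on $\kappa$. Rescale so that $\|\Sigma\|_\infty=1$, let $a=\sqrt{\mu_1}\,v$, and apply Lemma~\ref{lem:weights} to $\Gamma=\Sigma-aa^T$. The decomposition $\Sigma=(aa^T+L)+\Psi$ shows that $p\nu(\Sigma)\le1+4S$. Since $p\nu(\Sigma)\ge2$, we get $S\ge p\nu(\Sigma)/8\ge1/4$. As $\rho_n(\Sigma)^2\le\mu_1p/n$, it suffices to find $\Sigma'\in\cU_n(\Sigma)$ under which
\begin{equation}\label{eq:goal}
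\E\|\St-\Sh\|^2\gtrsim\frac{\mu_1S}{n\ell^6}.
\end{equation}

The weights below $1/(8p)$ sum to at most $S/2$. Grouping the others dyadically, we find $\bar\omega\in[1/(8p),1]$ and a set $J$ such that
\[
\bar\omega\le\omega_i\le2\bar\omega\ \text{ for }i\in J,\qquad\bar\omega|J|\gtrsim S/\ell.
\]
In the setting of Lemma~\ref{lem:spread}, the choice $t=2u/\bar\omega$ gives
\begin{equation}\label{eq:weak}
\frac1{|J|}\sum_{i\in J}\bP[\varsigma_i\le u]\le A_0u\quad\text{for all }u>0,\qquad\text{where }A_0=C\ell/\bar\omega.
\end{equation}
Here we take $C\ge2$, so that the bound is trivial for $u>\bar\omega/2$. We distinguish two cases, according to a small constant $c_0$ that is fixed at the end.

\emph{Case 1: $\bar\omega\ge c_0\ell^{-3}$.} Take $\Sigma'=\Sigma$ and condition on $(\cH_{k-1},g_k)$. Apply \eqref{eq:weak} to $X_k$ and $\tau_k$, with $\mathcal G_i$ generated by all dithers and bits at time $k$ and with $u=1/(2A_0)$. This gives
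\[
\E\big[\tr\Cov(X_k|\cH_k,g_k)\,\big|\,\cH_{k-1},g_k\big]\ge\frac{|J|}{8A_0^2}\gtrsim\frac{\bar\omega S}{\ell^3}\ge\frac{c_0S}{\ell^6}.
\]
Now \eqref{eq:goal} follows from Lemma~\ref{lem:post}.

\emph{Case 2: $\bar\omega<c_0\ell^{-3}$.} Use the matrices $\Sigma_\theta$ with $h^2=c_1\bar\omega/(n\ell^3)$, where $c_1$ is small. Condition on $(\theta,\cH_{k-1},g_k)$. Let $\mathcal G_i$ be generated by the dithers and bits of the sensors $j\ne i$ at time $k$, and let $\varsigma_i^2=\Var(X_{ik}|\mathcal G_i)$.

Flipping $\theta_i$ shifts $X_{ik}$ by $\pm\eta$, where $\eta=2h|g_k|$, and leaves the other entries unchanged. Given $\mathcal G_i$, the law of $X_{ik}$ is a marginal of a Gaussian conditioned on a convex set, and is thus log-concave. It has a density because $\Gamma_{ii}>0$. The dither $\tau_{ik}$ is independent of $(X_k,\mathcal G_i)$ and has density at most $\kappa$. Lemma~\ref{lem:shift} therefore gives $\Delta_{ik}\le2\kappa\eta\,\E\psi(\eta/\varsigma_i)$.

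We have $\psi'(x)=\log(1/x)$ on $(0,1)$ and $\psi'=0$ on $(1,\infty)$. So \eqref{eq:weak} yields
\[
\frac1{|J|}\sum_{i\in J}\Delta_{ik}\le2\kappa\eta\int_0^1\min\Big\{1,\frac{A_0\eta}x\Big\}\log\frac1x\,dx\lesssim A_0\eta^2\log^2(e+1/\eta).
\]
Take expectations and use \eqref{eq:chain}. Since $h^{-2}\le8np\ell^3/c_1$, we obtain
\[
\MI(\theta;\cH_n)\lesssim n|J|A_0h^2\log^2(e+1/h)\lesssim c_1\log^2(e/c_1)\,|J|.
\]
Fix $c_1\le\min\{c_*,c_\kappa\}$ so small that $\MI(\theta;\cH_n)\le|J|/8$.

The other hypotheses of Lemma~\ref{lem:pert} hold if $c_0$ is small enough. Indeed, $1\le\rank L+1\le6S\lesssim\ell\bar\omega|J|\le c_0|J|$, which also gives $n\ge|J|\gtrsim1/c_0$. Furthermore,
\[
\sum_{i\in J}\Psi_{ii}\le8\bar\omega^2|J|\le(8c_0/c_1)\,nh^2|J|.
\]
Hence some $\Sigma_\theta\in\cU_n(\Sigma)$ satisfies $\E\|\St-\Sh\|^2\gtrsim\mu_1h^2|J|\gtrsim\mu_1S/(n\ell^4)$. This proves \eqref{eq:goal}.
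\end{proof}

\subsection{Proofs of Theorems~\ref{thm:dich} and \ref{thm:factor}}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Lemma~\ref{lem:basic}(i) shows that (a) and (b) are equivalent. The scale \eqref{eq:pilot} satisfies \eqref{eq:scale}, with constant $2$, with probability tending to one. So (a) implies (c) by Theorem~\ref{thm:spec} and Markov's inequality, applied given the pilot. Including $\lambda$ in $\cH_0$ shows that (c) implies (d).

Suppose now that (a) fails, so that $\delta(\Sigma)^2\ge2\epsilon>0$ along a subsequence. Let constants depend on $\epsilon$ and $b$. For large $p$, the integer $s=\lfloor\epsilon p\rfloor$ is positive and $T_s\ge\epsilon\tr\Sigma$. Each $\mu_j$ with $j>s$ is at most $\tr\Sigma/(\epsilon p)$, and those below $\mu:=\epsilon\tr\Sigma/(2p)$ sum to at most $\epsilon\tr\Sigma/2$. Hence at least $\epsilon^2p/2$ of them are $\ge\mu$.

Consider any $b$-bit scheme. Let $V=\Sh v$, and let $V'$ be a conditionally independent copy of $V$ given $(\cH_n,g_1,\dots,g_n)$. Lemma~\ref{lem:post} gives $\E\|V-V'\|_2^2\gtrsim\rho_n^2$. On the other hand, $\|V-\Sigma v\|_2^2$ is a non-negative Gaussian polynomial of degree four with mean at most $3\rho_n^2$. Hypercontractivity gives $\E\|V-V'\|_2^4\le16\,\E\|V-\Sigma v\|_2^4\lesssim\rho_n^4$. By the Paley--Zygmund inequality, $\bP[\|V-V'\|_2\ge c\rho_n]\ge c$.

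The pairs $(V,\cH_n)$ and $(V',\cH_n)$ have the same law. Hence every estimator satisfies $\bP[\|\St-\Sh\|\ge c\rho_n/2]\ge c/2$ along the subsequence, and (d) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Let $\sigma_0$ be a small absolute constant. If $\sigma\ge\sigma_0$, take $\Sigma'=\Sigma$ and apply Lemma~\ref{lem:post} with $b=1$, $j=p-1$ and $\mu=\sigma^2$.

If $\sigma<\sigma_0$, use the matrices $\Sigma_\theta$ with $\alpha^2=\mu_1-\sigma^2$, $J=\{1,\dots,p\}$ and $h^2=c_1\sigma/n$. Then $\Gamma=L+\sigma^2\id$, where $L=AA^T-aa^T\succeq0$ has rank $s-1$. So $\Sigma_\theta$ has the required form. Write $X_k=U+\sigma\xi$ with $U=(a+\theta)g_k+L^{1/2}\xi'$, where $\xi,\xi'$ are independent standard Gaussian vectors.

If we also reveal $\xi'$, the bits at time $k$ are conditionally independent given $\tau_k$. Then $\theta_i$ affects only the $i$-th bit, which equals $1$ with probability $G((U_i+\tau_{ik})/\sigma)$. Let $U_i(x)$ be the value of $U_i$ when $\theta_i=x$. The function $\chi=(G')^2/(G(1-G))$ is integrable on $\R$. Differentiating the square roots of the two bit probabilities in $x$ and using the Cauchy--Schwarz inequality gives
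\[
\E\Delta_{ik}\lesssim\frac h{\sigma^2}\int_{-h}^h\E\Big[g_k^2\,\chi\Big(\frac{U_i(x)+\tau_{ik}}\sigma\Big)\Big]\,dx.
\]
The centered Gaussian pair $(g_k,U_i(x))$ is independent of $\tau_k$, and $\Var U_i(x)\ge1-\sigma^2-2h\ge1/4$. So the density of $U_i(x)$ at $u$, multiplied by $\E[g_k^2|U_i(x)=u]$, is bounded by an absolute constant. The inner expectation is therefore $\lesssim\sigma$.

By \eqref{eq:chain}, $\MI(\theta;\cH_n)\lesssim nph^2/\sigma=c_1p$. Fix $c_1\le c_*$ so small that this information is at most $p/8$ and $\Sigma_\theta\in\cU_n(\Sigma)$. Then take $\sigma_0\le c_*c_1$. We have $s\le p/2$, $n\ge p\ge2/\sigma\ge1/c_*$ and $p\sigma^2\le c_*nh^2p$. Lemma~\ref{lem:pert} now gives $\E\|\St-\Sh\|^2\gtrsim\sigma\mu_1p/n=\sigma\rho_n(\Sigma)^2$ for some $\theta$.
\end{proof}

\end{document}
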